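\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\J{{\bf J}}
\def\G{{\bf G}}
\def\M{{\bf M}}
\def\A{{\bf A}}
\def\X{{\bf X}}
\def\Y{{\bf Y}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\m{{\bf m}}
\def\e{{\bf e}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\bw{{\bf w}}
\def\bp{{\bf p}}
\def\Prob{\operatorname{Prob}}
\def\Tr{\operatorname{Tr}}
\def\codim{\operatorname{codim}}

\begin{document}

\title{How many equilibrium conditions are needed for the stability of an
asymmetric Gaussian neural network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear network of $n$ excitatory and inhibitory neurons with
Gaussian couplings of Rajan--Abbott type, balanced on average, and with a fixed
leak larger than the radius of the bulk spectrum. Stability is usually secured
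by conditioning the centered couplings on $n$ equations, the vanishing of the row
sums. We allow any $d\le n$ homogeneous linear equations instead, and estimate
the smallest probability of instability that can be achieved. It tends to zero if
and only if $d=n^{1-o(1)}$. For $d=[\alpha n]$ with fixed $0<\alpha<1$ it is
$\exp\{-\Theta((\log\log n)^6)\}$. It is exponentially small in $n$ if and only
if $d\ge n-1$.
\end{abstract}

\section{Introduction}

Near a rest state, the potentials $x_1,\dots,x_n$ of a large network of neurons
are commonly modelled by the linear system
\begin{equation}\label{dyn}
\x'=-\kappa\x+\J'\x
\end{equation}
with a random matrix $\J'$. The question of its stability goes back to May
\cite{May}. Feng, Shcherbina and Tirozzi computed the large $n$ limit of the
distribution of the potentials, first for centered couplings \cite{FST1} and then,
in \cite{FST}, for the matrix of Rajan and Abbott \cite{RA},
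\begin{equation}\label{JM}
\J'=\J+a\M .
\end{equation}
Here $\J$ is a centered Gaussian matrix whose entries have average variance
$\sigma_*/n$. The rank one matrix $\M$ contains the mean excitatory and inhibitory
couplings, which cancel in every row. The limiting variance found in \cite{FST}
grows with exponential rate $2\sigma_*^{1/2}$, so the leak damps it when
$\kappa>\sigma_*^{1/2}$.

Both theorems of \cite{FST} assume that $\J$ is conditioned on the $n$ equilibrium
conditions
\begin{equation}\label{equi}
\sum_{j=1}^nJ_{ij}=0,\qquad i=1,\dots,n .
\end{equation}
The reason is that $\M$, although nilpotent, has norm $\sqrt n$. Without
(\ref{equi}) it creates random eigenvalues far from the bulk. They were seen
numerically in \cite{RA}. Tao \cite{Tao} proved, for equal variances and randomly
assigned neuron types, that they converge to the zeros of a Gaussian Laurent
series, and that (\ref{equi}) removes them. Further work on these outliers can be
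found in \cite{AFM,IP}, and networks in which only a fraction of each row mean is
subtracted are studied in \cite{TGK}.

In this paper we ask how far the hypothesis (\ref{equi}) can be weakened if
stability is to be kept. We allow \emph{any} $d$ homogeneous linear conditions on
the Gaussian matrix $\J$. Like (\ref{equi}), such conditions preserve the mean
couplings and do not increase any variance. We fix $\kappa>\sigma_*^{1/2}$ and let
$p_n(d)$ be the smallest probability of instability that they can achieve. We know
of no earlier lower bound valid for general conditions, and of no earlier example
that is stable with probability tending to one under $o(n)$ conditions.

It turns out that $o(n)$ well chosen conditions, for instance $[n/\log n]$, are
enough, while $n^{0.99}$ conditions are never enough, however large $\kappa$ is.
The price for using fewer than $n$ conditions is a very slow convergence:
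\[
\begin{array}{c|c}
d & -\log p_n(d)\\ \hline
[n^{1-\eta}],\ \eta \mbox{ small and fixed} & \mbox{of order }(\log(1/\eta))^6\\
{}[\alpha n],\ 0<\alpha<1 & \mbox{of order }(\log\log n)^6\\
n-[n^{\gamma}],\ 0<\gamma<1 & n^{\min\{1-\gamma,\,1/2\}+o(1)}\\
n-2 & n^{1/2+o(1)}\\
n-1 & \mbox{at least }cn
\end{array}
\]
So if an exponentially small probability of instability is required, exactly one
of the $n$ conditions can be saved.

Let us indicate where the sixth power comes from. As in \cite{Tao}, the outliers
are the zeros of a scalar Laurent series $h(z)$. One condition removes its
coefficient of $z^{-2}$, but the coefficient of $z^{-3}$ keeps fluctuations of
order one as long as $d\le\alpha n$. The conditions can, however, shift the means
of the first $\lambda\approx\log n/\log(n/d)$ coefficients. By the symmetry
$\J\to-\J$, they can do so only for odd powers of $z$. We show that the best such
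shift lets $h$ tolerate a perturbation $tz^{-3}$ with $|t|$ of order
$(\log\lambda)^3$, and no more. A Gaussian tail at this level gives the exponent
$(\log\lambda)^6$.

That correlations between couplings move the outliers, and that chains of
connections shape the transfer function, is known from \cite{Hu,Sch}. Our
construction uses this mechanism. Our lower bound is a localized form of Bode's
sensitivity integral \cite{Bode}, obtained with classical lemmas of Littlewood and
Backlund.

\section{Notations and formulation of the results}

Fix $0<f<1$, $a>0$ and $\sigma_I,\sigma_E>0$. The neurons $j\le[fn]$ are
inhibitory and the others are excitatory. Put $\sigma_j=\sigma_I$ or
$\sigma_j=\sigma_E$ accordingly, and
\[
\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad
\sigma_*=f\sigma_I+(1-f)\sigma_E .
\]
We write $\sigma_-$ and $\sigma_+$ for the smaller and the larger of
$\sigma_I,\sigma_E$. Let $\e=n^{-1/2}(1,\dots,1)$. Let $\m$ be the unit vector
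orthogonal to $\e$ that is constant on each population and positive on the
excitatory one. As in \cite{FST},
\[
\M=\sqrt n\,\e\,\m^T .
\]

Let $\G$ have independent centered real Gaussian entries with
$E\{G_{ij}^2\}=\sigma_j/n$. Its density is proportional to
$\exp\{-n\langle\G,\G\rangle/2\}$, where
\begin{equation}\label{sp}
\langle\A_1,\A_2\rangle=\Tr \A_1\Sigma^{-1}\A_2^T .
\end{equation}
A system of $d$ homogeneous linear conditions is a non-random subspace $V$ of the
real $n\times n$ matrices with $\codim V\le d$. We let $\J$ be the matrix $\G$
conditioned to lie in $V$. Equivalently, $\J$ is the orthogonal projection of $\G$
on $V$ with respect to (\ref{sp}). The model of \cite{FST} is the case
$V=\{\A:\A\e=0\}$.

The system (\ref{dyn})--(\ref{JM}) is called \emph{stable} if all its solutions
tend to zero as $t\to\infty$, that is, if all eigenvalues of $\J'$ have real part
less than $\kappa$. Define
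\begin{equation}
p_n(d)=\inf_{\codim V\le d}\Prob\{\mbox{the system is not stable}\}.
\end{equation}
This is a non-increasing function of $d$. The letters $c,C$ denote positive
constants that may change from line to line. They may depend on
$f,a,\sigma_I,\sigma_E,\kappa$ and on other parameters declared to be fixed, but
not on $n$, $d$ or $V$. The size $n$ is always assumed to exceed a constant of the
same kind.

\begin{theorem}\label{thm:1}
Fix $\kappa>\sigma_*^{1/2}$ and $0<\delta<1$. For $1\le d\le(1-\delta)n$ put
\[
\lambda=\frac{\log n}{\log(2n/d)},\qquad \Lambda=\log(2+\lambda).
\]
Then
\begin{equation}\label{t1}
e^{-C\Lambda^6}\le p_n(d)\le Ce^{-c\Lambda^6}.
\end{equation}
Consequently, for any sequence $1\le d_n\le n$, we have $p_n(d_n)\to0$ if and only
if $\log d_n/\log n\to1$.
\end{theorem}

\begin{theorem}\label{thm:2}
Fix $\kappa>\sigma_*^{1/2}$. For $1\le d\le n-2$ put
$\nu=\min\{n/(n-1-d),\sqrt n\}$. Then
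\begin{equation}\label{t2}
e^{-C\nu\log^6n}\le p_n(d)\le Ce^{-c\nu}.
\end{equation}
On the other hand, $p_n(n-1)\le e^{-cn}$.
\end{theorem}

\begin{remark}
The instability in the lower bounds is not marginal. Apply them with $\kappa+1$ in
place of $\kappa$. With a probability of the same form, all solutions of
(\ref{dyn}) that start outside a proper subspace then grow at least like $e^t$.
\end{remark}

\begin{remark}
The conditions constructed for Theorem \ref{thm:1} involve many neurons at once,
unlike (\ref{equi}). We do not determine the best constants in (\ref{t1}) or the
correct logarithmic factor in (\ref{t2}).
\end{remark}

\section{Proofs}

For $|z|$ larger than the spectral radius of $\J$, put
\begin{equation}\label{h}
h(z)=\frac{\det(z-\J')}{\det(z-\J)}=1-a\sqrt n\,(\m,(z-\J)^{-1}\e)
=1-a\sum_{k\ge1}\frac{g_k}{z^{k+1}},
\end{equation}
where $g_k=\sqrt n\,(\m,\J^k\e)$. In this region the eigenvalues of $\J'$ are the
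zeros of $h$ (cf.\ \cite[Lemma 2.1]{Tao}).

Let $\Delta=\G-\J$. This matrix is independent of $\J$, and
$n\langle\Delta,\Delta\rangle$ is a $\chi^2$ variable with $\codim V\le d$ degrees
of freedom. For every real matrix $\A$,
\begin{equation}\label{norms}
\sigma_-\langle\A,\A\rangle\le\Tr\A\A^T\le\sigma_+\langle\A,\A\rangle .
\end{equation}
Hence, for integer $k\ge0$,
\begin{equation}\label{chi}
E\{\|\Delta\|^{2k}\}\le E\{(\sigma_+\langle\Delta,\Delta\rangle)^k\}
\le\big(\sigma_+(d+2k)/n\big)^k .
\end{equation}

We call an event \emph{typical} if its complement has probability at most
$Ce^{-cn}$. Let $\X$ be an $n\times n$ matrix of independent standard Gaussian
variables. We use three known facts.
\begin{itemize}
\item A real function of $\X$ that is $b$-Lipschitz on some set, in the
Hilbert--Schmidt norm, has a $b$-Lipschitz extension $F$ with the same supremum
norm, and $\Prob\{|F-EF|>t\}\le2e^{-t^2/2b^2}$.
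\item $\Prob\{\|\X\|>2\sqrt n+t\}\le e^{-t^2/2}$.
\item For fixed $k$, $\limsup_n\|(n^{-1/2}\X)^k\|\le k+1$ almost surely \cite{BY}.
\end{itemize}
Denote by $\Omega(B,\rho)$ the set of complex matrices $\Y$ such that
$\|\Y^k\|\le B\rho^k$ for all $k\ge0$.

\begin{lemma}\label{lem:1}
Fix $\rho>\sigma_*^{1/2}$. There are $B\ge1$ and $\varepsilon>0$ with the following
property. Let $0\le\Sigma_1\le\Sigma$, and let $\G_1$ have independent centered
Gaussian rows with covariance $\Sigma_1/n$. Then, typically,
$\G_1+\A\in\Omega(B,\rho)$ for all complex $\A$ with $\|\A\|\le\varepsilon$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:1}.} After an orthogonal conjugation we may assume
that $\Sigma_1$ is diagonal and $\G_1=n^{-1/2}\X\Sigma_1^{1/2}$. Let $\Sigma_2$ be
$\sigma_+$ times the projection on the first
$n'=\lceil\Tr\Sigma/\sigma_+\rceil$ coordinates, and let
$\G_2=n^{-1/2}\X\Sigma_2^{1/2}$. Then $\Tr\Sigma_1^j\le\Tr\Sigma_2^j$ for all $j$.

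Fix $k$. By Wick's formula, $E\Tr(\G_1^k(\G_1^k)^T)^q$ is a polynomial with
non-negative coefficients in the traces $\Tr\Sigma_1^j$. Taking
$q=\lceil\log n\rceil$, we get
\begin{equation}\label{l1}
E\|\G_1^k\|\le\big(nE\|\G_2^k\|^{2q}\big)^{1/2q}
\le2\big(E\|\G_2^k\|^{2q}\big)^{1/2q}.
\end{equation}
If $\X_0$ is the $n'\times n'$ corner of $\X$, then
$\|\G_2^k\|\le(\sigma_+/n)^{k/2}\|\X\|\,\|\X_0^{k-1}\|$. Since
$\sigma_+n'/n\to\sigma_*$, the median of $\|\G_2^k\|$ is at most
$Ck\sigma_*^{k/2}$ for large $n$, with $C$ independent of $k$.

On the typical set $\|\X\|\le3\sqrt n$, both $\|\G_1^k\|$ and $\|\G_2^k\|$ are
$C_kn^{-1/2}$-Lipschitz functions of $\X$. The complement of this set contributes
$o(1)$ to the right side of (\ref{l1}). Concentration therefore bounds that side
by $Ck\sigma_*^{k/2}$, and then shows that typically
$\|\G_1^k\|\le Ck\sigma_*^{k/2}$, with $C$ still independent of $k$.

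Choose $k$ so that this bound is at most $\rho^k/2$. For small $\varepsilon$ we
then have $\|(\G_1+\A)^k\|\le\rho^k$ and $\|\G_1+\A\|\le C$. Submultiplicativity of
the norm completes the proof.

\medskip

The next lemma describes the effect of the conditions on $h$. We use it in two
cases.
\begin{itemize}
\item[(a)] $\codim V\le n$, $B=1$ and $\rho=\rho_0:=5\sigma_+^{1/2}$.
\item[(b)] $\rho>\sigma_*^{1/2}$ is fixed, $B$ and $\varepsilon$ are those of Lemma
\ref{lem:1}, and $\codim V\le\varepsilon_1n$, where
$\varepsilon_1=\frac14\min\{1,\varepsilon^2/\sigma_+,\rho^2/\sigma_+\}$.
\end{itemize}
Write $\Omega=\Omega(B,\rho)$ and $k_n=\lceil\log^2n\rceil$, and put
\begin{equation}\label{H}
\beta_k=\sqrt n\,E\{(\m,(i\Delta)^k\e)\},\qquad
H(z)=1-a\sum_{k=2}^{k_n}\frac{\beta_k}{z^{k+1}} .
\end{equation}
The numbers $\beta_k$ are real and vanish for odd $k$. Thus $H(z)+H(-z)=2$.

\begin{lemma}\label{lem:2}
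Fix $R>\rho$ and let $t\ge1$.

(i) In cases (a) and (b), with probability at least $1-Ce^{-ct^2}-Ce^{-cn}$,
\begin{equation}\label{l2}
\J\in\Omega,\qquad|g_1|\le t,\qquad
|h(z)-H(z)+ag_1z^{-2}|\le t|z|^{-3}\quad(|z|\ge R).
\end{equation}

(ii) Let $\G_1,\rho,B$ be as in Lemma \ref{lem:1}, and let $\x$ be a non-random
real unit vector orthogonal to $\m$. With the same probability, $\G_1\in\Omega$ and
$\sqrt n\,|(\m,(z-\G_1)^{-1}\x)|\le t$ for all $|z|\ge R$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:2}.} Let $\Delta'$ be a copy of $\Delta$ independent
of $\G$, and put $\A=i\Delta'$ and $\Y=\G+\A$. By (\ref{norms}), the $\chi^2$ tail
bound and Lemma \ref{lem:1}, the matrices $\J,\A,\Y$ typically belong to $\Omega$.
For $k\le k_n$ we also have $E(\|\G\|+\|\Delta\|+\|\Delta'\|)^{2k}\le C^k$. By the
Schwarz inequality, the atypical event thus contributes at most $Ce^{-cn}$ to each
expectation below.

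We first compute the means, using the standard device of adding an imaginary
Gaussian variable. The matrix $\Y-\J=\Delta+i\Delta'$ is independent of $\J$, and
its law is invariant under multiplication by complex numbers of modulus one.
Hence $E\J^k=E\Y^k$. Moreover,
\[
\Y^k-\A^k=\sum_{l=0}^{k-1}\A^l\G\Y^{k-1-l},\qquad
E_\G\{\G\Y^q\}=\frac1n\sum_{j_1+j_2=q-1}E_\G\{(\Y^{j_1})^T\Sigma\Y^{j_2}\},
\]
where the second identity is Gaussian integration by parts. It follows that
\begin{equation}\label{mean}
|E\{g_k\}-\beta_k|\le Ck^2\rho^kn^{-1/2}\qquad(k\le k_n).
\end{equation}

Now write $\G=n^{-1/2}\X\Sigma^{1/2}$. By (\ref{norms}), the linear map
$\X\mapsto\J$ is $(\sigma_+/n)^{1/2}$-Lipschitz. The identity
$\J_1^k-\J_2^k=\sum_l\J_1^l(\J_1-\J_2)\J_2^{k-1-l}$ shows that $g_k$ is a
$Ck\rho^k$-Lipschitz function of $\X$ on the set $\{\J\in\Omega\}$. It is bounded
there by $B\sqrt n\rho^k$. Let $\tilde g_k$ be its extension. The bound
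(\ref{mean}) also holds for $E\tilde g_k$.

Fix $\rho<\rho_1<R$. Then
\[
\Prob\{|\tilde g_k-E\tilde g_k|>t\rho_1^k\}
\le2\exp\{-ct^2k^{-2}(\rho_1/\rho)^{2k}\}\le2e^{-ckt^2}.
\]
So, with the required probability, $|g_k-\beta_k|\le Ct\rho_1^k$ for all
$k\le k_n$. For $k>k_n$ and $\J\in\Omega$ we have
$|g_k|\le B\sqrt n\rho^k\le\rho_1^k$. Summing the series (\ref{h}) and rescaling
$t$, we obtain (i).

The same argument with $\J=\Y=\G_1$, $\A=0$, and with $\Sigma_1,\x$ in place of
$\Sigma,\e$, gives (ii). Lemma \ref{lem:2} is proved.

\medskip

Bode's identity says that, for a stable system, $\log|h|$ has integral zero along a
vertical line. It allows $|h|$ to be large near the real axis, provided that $|h|$
is less than one farther out. The next lemma shows that, when $h-1$ is almost odd,
this compensation cannot be postponed beyond a height logarithmic in the degree.
We write $x_\pm=\max\{\pm x,0\}$.

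\begin{lemma}\label{lem:3}
There are absolute constants $L_0,C_0>0$ with the following property. Let
$L\ge L_0$ and $N=e^{L/4}$. Let $h$ be any function analytic on
$\{|z|\ge1\}\cup\{\infty\}$, with $h(\bar z)=\overline{h(z)}$ and
$h(z)=1+O(z^{-2})$ at infinity. Assume that
\begin{itemize}
\item[(i)] $h(z)\ne0$ for $\Re z\ge1$;
\item[(ii)] $|h(z)+h(-z)-2|\le L^2/(4|z|^2)$ for $|z|\ge L/2$;
\item[(iii)] $|h(z)-P(1/z)|\le N$ for $|z|\ge1$, where $P$ is a polynomial of degree
at most $N$.
\end{itemize}
Then $\varphi(y)=\log|h(1+iy)|$ satisfies
\begin{equation}\label{l3}
\int_0^\infty\big(\varphi_+(y)-2\varphi_-(y)\big)\,\omega(y)\,dy\le C_0L,
\qquad\omega(y)=\min\{1,L^2/y^2\}.
\end{equation}
\end{lemma}

{\bf Proof of Lemma \ref{lem:3}.} All constants in this proof are absolute. Let
$U=(\log|h|)_+$ and $U^*=\sup_{|z|\ge1}U$. The function $U$ is subharmonic.

By (i), $\log h$ has a branch that is analytic and $O(z^{-2})$ in $\Re z\ge1$. Since
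$\varphi$ is even, Cauchy's theorem gives Bode's identity
\begin{equation}\label{bode}
\int_0^\infty\varphi(y)\,dy=0 .
\end{equation}
By (ii), $\Re h(iy)\ge1-L^2/(8y^2)\ge7/8$ for $y\ge L$. Hence
$\int_Y^\infty\log|h(iy)|\,dy\ge-L/4$ for $Y\ge L$.

Suppose that $Y\ge L$ is not the ordinate of a zero. Let $\alpha(x,Y)$ be the
argument of $h(x+iY)$, continued horizontally from its principal value at $x=0$.
Littlewood's lemma \cite[\S9.9]{Tit}, which is the argument principle integrated in
$x$, gives
\[
\int_Y^{Y'}\big(\varphi(y)-\log|h(iy)|\big)dy
=2\pi\sum_\zeta(1-\Re\zeta)+\int_0^1\big(\alpha(x,Y')-\alpha(x,Y)\big)dx .
\]
Here $\zeta$ runs over the zeros of $h$ in the rectangle $(0,1)\times(Y,Y')$. The
sum is non-negative. Letting $Y'\to\infty$ and using (\ref{bode}), we get
\[
\int_0^Y\varphi(y)\,dy\le L/4+\max_{0\le x\le1}|\alpha(x,Y)| .
\]

We bound the argument by Backlund's method. If $\Re h(x+iY)$ vanishes at $q$ points
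of $[0,1]$, then $|\alpha|\le\pi(q+1)$. These points are zeros of the analytic
function $\frac12(h(\zeta+iY)+h(\zeta-iY))$, whose value at $\zeta=0$ is at least
$7/8$. Jensen's formula and the submean inequality give
\[
q\le C+C\max_{|z-iY|\le2}U(z)\le C+C\int_{-3}^3\int_{Y-3}^{Y+3}U(x+iy)\,dy\,dx .
\]
Now average over $Y\ge L$ with the density $2L^2/Y^3$. With
$\pi_L(y)=L/(L^2+y^2)$ we obtain
\begin{equation}\label{l3.1}
\int_0^\infty\varphi\,\omega\,dy\le CL+C\int_{-3}^3I(x)\,dx,\qquad
I(x)=\int_{3L/4}^\infty U(x+iy)\,\pi_L(y)\,dy .
\end{equation}

We claim that for $|x|\le3$
\begin{equation}\label{l3.2}
I(x)\le C+CU^*e^{-L/4}+C\int_0^\infty\varphi_+\pi_L\,dy .
\end{equation}
For $1\le x\le3$, the function $U$ is at most the Poisson integral of $\varphi_+$ in
the half-plane $\Re z>1$. The convolution of the Poisson kernel with $\pi_L$ is
$\pi_{L+x-1}\le2\pi_L$, which proves (\ref{l3.2}) in this range. By (ii),
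\[
U(-x+iy)\le U(x+iy)+\log4\qquad(y\ge L/2),
\]
and this settles the range $-3\le x\le-1$.

For $|x|<1$, the maximum principle in the half-strip $|x|<1$, $y>L/2$ gives
\[
U(x+iy)\le\log4+({\cal K}_x*\varphi_+)(y)+2U^*e^{L/2-y}\cos x .
\]
Here ${\cal K}_x$ is the Poisson kernel of the full strip for equal data on its two
sides. It is an even probability density with Fourier transform
$\cosh(x\xi)/\cosh\xi$, so its variance is at most one. Since
$\pi_L(y+s)\le2(1+s^2)\pi_L(y)$, we have ${\cal K}_x*\pi_L\le4\pi_L$. This proves
(\ref{l3.2}).

It remains to bound $U^*$. Uniformly in $\zeta\in\mathbb C$,
\[
\log(1+|\zeta|)\le\int_0^1\log|(1+iy)^{-1}-\zeta|\,dy+C .
\]
Apply this to each root of $P$ and use (iii) twice. The result is
\[
U^*\le\int_0^1\varphi_+\,dy+CN .
\]
Since $\pi_L\le\omega/L$ and $Ne^{-L/4}=1$, the bounds (\ref{l3.1}) and (\ref{l3.2})
now yield
\[
\int_0^\infty\varphi\,\omega\,dy\le CL+C(L^{-1}+e^{-L/4})\int_0^\infty\varphi_+\omega\,dy .
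\]
For $L\ge L_0$ the last coefficient is at most $1/2$, and (\ref{l3}) follows.
Lemma \ref{lem:3} is proved.

\medskip

Both lower bounds are obtained by moving $\J$ along a line inside $V$. Let
$\codim V\le d\le n-2$. The matrices
\begin{equation}\label{A}
\A=\theta\,\m\e^T+\bv\e^T+\m\bv^T,\qquad\theta\in\mathbb R,\quad\bv\perp\e,\m,
\end{equation}
form a space of dimension $n-1$. Let $W\subset V$ be a subspace of dimension
$r\ge1$ consisting of such matrices. Using polar coordinates for the projection of
$\J$ on $W$, write
\[
\J=\J(\tau)=\J_\perp+n^{-1/2}(\sqrt r+\tau)\A,\qquad\A\in W,\quad
\langle\A,\A\rangle=1 .
\]
The variables $\J_\perp,\A,\tau$ are independent, the first two are symmetric, and
$\sqrt r+\tau$ has the $\chi_r$ distribution. By (\ref{norms}),
\begin{equation}\label{Asize}
\sigma_-\le\theta^2+2|\bv|^2\le\sigma_+ .
\end{equation}

Fix $R\ge\max\{\kappa,4\rho_0\}$, and then a large constant $t$. We call the pair
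$(\J_\perp,\A)$ \emph{good} if
\[
\theta\ge0,\qquad\gamma_0:=(\m,(\J_\perp\A+\A\J_\perp)\e)\ge0,
\]
and $\J(\tau_0)$ satisfies (\ref{l2}), in case (a), for some $\tau_0\in[-t,t]$. By
symmetry the two inequalities hold with probability at least $1/4$. By Lemma
\ref{lem:2} and the concentration of $\chi_r$, the last requirement fails with
probability at most $1/8$ if $t$ is large. So the pair is good with probability at
least $1/8$.

Let $t\le\ell\le n^{1/3}$. For a good pair, $\|\J(\tau)\|\le2\rho_0$ for all
$\tau\in[-t,\ell]$. Denote by $h_\tau$ the function (\ref{h}) of $\J(\tau)$. For
$|z|\ge4\rho_0$,
\begin{align}
-a^{-1}\partial_\tau h_\tau(z)
&=(\m,(z-\J(\tau))^{-1}\A(z-\J(\tau))^{-1}\e)\nonumber\\
&=\theta z^{-2}+\gamma(\tau)z^{-3}+O(|z|^{-4}),\label{der}
\end{align}
where the constant in $O(\cdot)$ depends only on $\sigma_+$, and
\begin{equation}\label{gamma}
\gamma(\tau)=\gamma_0+2n^{-1/2}(\sqrt r+\tau)|\bv|^2 .
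\end{equation}
Let $S$ be the set of $\tau\in[0,\ell]$ for which the system with matrix
$\J(\tau)+a\M$ is stable, and let $|S|$ be its Lebesgue measure.

\begin{lemma}\label{lem:4}
If $|S|\le\ell-1$ for every good pair, then the system is unstable with probability
at least $ce^{-2\ell^2}$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:4}.} The density of $\tau$ is proportional to
$(\sqrt r+\tau)^{r-1}e^{-(\sqrt r+\tau)^2/2}$. By Stirling's formula, its value at
$\tau=0$ is bounded below uniformly in $r$. For $\tau\ge0$ its logarithmic
derivative is at least $-1-2\tau$. So the density is at least $ce^{-2\ell^2}$ on
$[0,\ell]$. It remains to integrate over $[0,\ell]\setminus S$ and over the good
pairs.

\medskip

{\bf Proof of Theorem \ref{thm:1}.} We begin with the lower bound. Let $W$ consist
of all matrices (\ref{A}) in $V$ with $\theta=0$. Then $r\ge n-2-d\ge\delta n/2$.
Consider a good pair. By (\ref{Asize}) and (\ref{gamma}),
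$\gamma(\tau)\ge\sigma_-(\delta/2)^{1/2}$ for $\tau\ge0$. By (\ref{der}) we can
therefore fix $R$, independently of $t$ and $\ell$, so large that
\begin{equation}\label{mono}
-\partial_\tau\Re\big(z^3h_\tau(z)\big)\ge c_1:=\tfrac12a\sigma_-(\delta/2)^{1/2}
\qquad(|z|\ge R,\ 0\le\tau\le\ell).
\end{equation}
Put
\[
C_1=16R^3c_1^{-1}e^{5+C_0/2},\qquad L=\max\{L_1,4\Lambda\},\qquad\ell=C_1L^3+1,
\]
where $L_1\ge L_0$ is a large constant, chosen after $R$ and $t$. Since
$\lambda\le\log_2n$, we have $t\le\ell\le n^{1/3}$.

We check that Lemma \ref{lem:3} applies to $z\mapsto h_\tau(Rz)$ for each
$\tau\in S$. Condition (i) follows from stability, since $R\ge\kappa$. Next use
(\ref{l2}) at $\tau_0$, the identity $H(z)+H(-z)=2$, and (\ref{der}) with $\theta=0$.
For $|z|\ge L/2$ they give
\[
|h_\tau(Rz)+h_\tau(-Rz)-2|\le Ct|z|^{-2}+C\ell|z|^{-4}\le C(t+L)|z|^{-2}.
\]
This implies (ii) if $L_1$ is large.

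For (iii), let $d'=\max\{d,\sqrt n\}$. By (\ref{chi}), for
$\max\{\lambda,2\}\le k\le k_n$,
\[
|\beta_k|\le\sqrt n\,(2\sigma_+d'/n)^{k/2}
=(2\sigma_+^{1/2})^k\big(n(d'/2n)^k\big)^{1/2}\le(2\sigma_+^{1/2})^k .
\]
So on $|z|\ge R$ the function $H$ differs by at most $C$ from a polynomial in $1/z$
of degree at most $\lambda+1\le e^{L/4}$. Also $|h_\tau-H|\le C\ell$ there, by
(\ref{l2}) and (\ref{der}). This gives (iii) if $L_1$ is large.

Let $T=c_1|S|/(16R^3L^3)$ and suppose that $T\ge1$. Choose $\tau$ uniformly in $S$.
Fix $y\ge0$ and let $z=R(1+iy)$, so that $|z|\le2R\max\{L,y\}$. By (\ref{mono}), for
all $x>0$,
\[
\Prob_\tau\{|h_\tau(z)|\le x\}\le\frac{2x|z|^3}{c_1|S|}
\le\frac xT\max\{1,y/L\}^3 .
\]
Hence $\varphi(y)=\log|h_\tau(z)|$ stochastically dominates
$\log T-3(\log(y/L))_+-\xi$, where $\xi$ is a standard exponential variable. The
function $x_+-2x_-$ is increasing, and its value at $x=x_1-x_2$ is at least
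$x_1-2x_2$ when $x_1,x_2\ge0$. Therefore
\[
E_\tau\{\varphi_+(y)-2\varphi_-(y)\}\ge\log T-6(\log(y/L))_+-2 .
\]
Integrating against $\omega$ and using (\ref{l3}), we get
$2L\log T-10L\le C_0L$. Thus in all cases $T\le e^{5+C_0/2}$, which means that
$|S|\le C_1L^3=\ell-1$. Since $L\le C\Lambda$, Lemma \ref{lem:4} gives the lower
bound in (\ref{t1}).

For the upper bound we first find a suitable function $H$, and then conditions that
produce it.

\begin{lemma}\label{lem:5}
There is a constant $C_2$ such that, for every $L\ge1$ and every integer
$K\ge e^{C_2L}$, there are real numbers $b_1,\dots,b_K$ with $|b_j|\le e^K$ and
\begin{equation}\label{l5}
\Big|z^3-a\sum_{j=1}^Kb_jz^{2-2j}\Big|\ge L^3/20\qquad(\Re z\ge\kappa).
\end{equation}
\end{lemma}

{\bf Proof of Lemma \ref{lem:5}.} The function
\[
\Phi(w)=\frac{10+5w+w^2}{1+5w+10w^2}
\]
is bounded and Lipschitz on $\Re w\ge0$. For $\Re\zeta>0$,
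\begin{equation}\label{l5.1}
|\zeta^3+\Phi(1/\zeta)|=\frac{|\zeta+1|^5}{|(\zeta+1)^2+3(\zeta+1)+6|}\ge\frac1{10}.
\end{equation}
We must approximate $\Phi(L/z)$ by an even polynomial in $1/z$. Put
\[
F(z)=\Phi\big(\sqrt{L^2z^{-2}+\eta^2}\,\big),
\]
with the principal branch of the root. This function is even, real on the real
axis, and analytic and bounded by an absolute constant outside the segment
$[-iL/\eta,iL/\eta]$, infinity included.

If $\Re w>0$, then $w$ and $w'=\sqrt{w^2+\eta^2}$ lie in the same closed quadrant.
So $|w'-w|^2\le|w'-w|\,|w'+w|=\eta^2$. We can thus fix an absolute constant $\eta>0$
such that $|F(z)-\Phi(L/z)|\le1/40$ for $\Re z>0$.

Next we expand $F$ in a Faber series. The function $\psi(z)=\tan(\pi z/(4\kappa))$
maps the strip $|\Re z|<\kappa$ conformally onto the unit disc. It maps the segment
into $\{|\psi|\le s\}$, where $s=\tanh(\pi L/(4\kappa\eta))$, so that
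$1-s\ge e^{-CL}$. In the annulus $s<|\psi|<1$ we have the Laurent expansion
$F=\sum_{k\in\mathbb Z}a_k\psi^{-k}$, with $|a_k|\le Cs^k$ for $k\ge0$. For
$|\Re z|\ge\kappa$, Cauchy's formula gives
\[
F(z)=F(\infty)+\sum_{k\ge1}a_kF_k(z),\qquad
F_k(z)=\frac1{2\pi i}\oint_{|\psi|=\sqrt s}\frac{\psi(\zeta)^{-k}}{z-\zeta}\,d\zeta .
\]
The function $F_k$ is the principal part of $\psi^{-k}$ at zero, so it is a
polynomial of degree $k$ in $1/z$. By Koebe's theorem,
$|z-\zeta|\ge(1-s)/(4|\psi'(\zeta)|)$ on the contour. Hence
$|F_k(z)|\le4s^{-k/2}/(1-s)$.

The terms with $k>N$ therefore contribute at most
$C(1-s)^{-2}e^{-N(1-s)/2}$. This is less than $1/40$ for some $N\le e^{CL}$. Take the
even part of the partial sum, and then the real parts of its coefficients. By the
symmetries of $F$, this does not increase the error. We obtain an even real
polynomial $Q$ of degree at most $N$ with
\[
|Q(1/z)-\Phi(L/z)|\le1/20\qquad(\Re z\ge\kappa).
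\]

Define $b_j$ by $-a\sum_jb_jw^{2j-2}=L^3Q(w)$. Then (\ref{l5}) follows from
(\ref{l5.1}) with $\zeta=z/L$. Finally, $Q$ is bounded by a constant on the disc
with diameter $[0,1/\kappa]$. By Cauchy's estimates at the center of this disc, its
coefficients are at most $C^N$. So $|b_j|\le e^K$ if $C_2$ is large. Lemma
\ref{lem:5} is proved.

\medskip

Fix $\sigma_*^{1/2}<\rho<\kappa$, and let $\varepsilon_1$ be as in case (b).

\begin{lemma}\label{lem:6}
There is a constant $K_0$ with the following property. Let
$K_0\le K\le\sqrt\lambda$ be an integer. Let $b_j$ be real, with $|b_j|\le e^K$ for
$j\le K$ and $b_j=0$ for $j>K$. Then there is a subspace $V$ with
$\codim V\le d_1:=\min\{d,\varepsilon_1n\}$ on which $g_1=0$, and for which
\[
|\beta_{2j}-b_j|\le Cj\rho^{2j}\qquad(2\le2j\le k_n).
\]
\end{lemma}

{\bf Proof of Lemma \ref{lem:6}.} As in \cite{FST}, complete $\e,\m$ to an
orthonormal basis by vectors $\bu_3,\dots,\bu_n$, each supported on one population.
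These vectors are eigenvectors of $\Sigma$. Let $s=[d_1/K^2]$. Since
$d=2n^{1-1/\lambda}\ge\sqrt n$ and $K^2\le\log_2n$, we have $s\ge d_1/(2K^2)$.

For each $j\le K$ we build a chain from $\e$ to $\m$ with $j$ links. Put $\bp_0=\e$
and $\bp_j=\m$. Among $\bu_3,\dots,\bu_n$ choose vectors $\bp_1,\dots,\bp_{j-1}$ and
sets $S_1,\dots,S_j$ of $s$ vectors each. No vector is used twice, either within a
chain or in different chains. This is possible because at most $2sK^2\le n/2$
vectors are needed. For $\bv\in S_l$ put
\[
\A_\bv=\bv\bp_{l-1}^T+\bp_l\bv^T\quad(l<j),\qquad
\A_\bv=\bv\bp_{j-1}^T+\vartheta_j\,\m\bv^T\quad(l=j),
\]
where $\vartheta_j\in[-1,1]$ will be chosen below. Put also
$\A_0=\m(\Sigma\e)^T$, so that $\langle\J,\A_0\rangle=(\m,\J\e)$.

Let $V$ be the orthogonal complement of $\A_0$ and of all the $\A_\bv$. Then $g_1=0$
on $V$, and $\codim V\le1+sK(K+1)/2\le d_1$. The formula
$\langle\x_1\y_1^T,\x_2\y_2^T\rangle=(\x_1,\x_2)(\y_1,\Sigma^{-1}\y_2)$ shows that
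these matrices are mutually orthogonal. Hence $\Delta=\Delta_0+\Delta_1$, where
\[
\Delta_0=\frac{\xi_0\A_0}{\sqrt{n\langle\A_0,\A_0\rangle}},\qquad
\Delta_1=\sum_\bv\frac{\xi_\bv\A_\bv}{\sqrt{n\langle\A_\bv,\A_\bv\rangle}},
\]
and the $\xi$'s are independent standard Gaussian variables.

The matrix $\Delta_1$ moves each basis vector one step forward along the chains,
$\bp_{l-1}\to S_l\to\bp_l$, and $\Delta_1\m=0$. So $(\m,\Delta_1^{2j}\e)$ vanishes
for $j>K$, and for $j\le K$ only the $j$-th chain contributes to it:
\begin{equation}\label{l6.1}
\sqrt n\,E\{(\m,\Delta_1^{2j}\e)\}=\vartheta_j\sqrt n\prod_{l=1}^j
\sum_{\bv\in S_l}\frac1{n\langle\A_\bv,\A_\bv\rangle}.
\end{equation}

Put $x=d/(2n)\le1/2$, so that $n=x^{-\lambda}$. Since
$\langle\A_\bv,\A_\bv\rangle\le2/\sigma_-$, each sum in (\ref{l6.1}) is at least
$cx/K^2$, where we may take $c\le1$. As $\lambda\ge K^2$, the value of (\ref{l6.1})
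at $\vartheta_j=1$ is at least
\[
x^{K-\lambda/2}(c/K^2)^K\ge2^{K^2/2-K}(c/K^2)^K\ge e^K
\]
for $K\ge K_0$. The expression (\ref{l6.1}) is continuous and odd in $\vartheta_j$.
So we can choose $\vartheta_j$ to make it equal to $(-1)^jb_j$.

Finally, for $k\le k_n$, the Schwarz inequality and (\ref{chi}) give
\[
\sqrt n\,E\|\Delta^k-\Delta_1^k\|
\le\sqrt n\,k\,E\{\|\Delta_0\|(\sigma_+\langle\Delta,\Delta\rangle)^{(k-1)/2}\}
\le Ck\rho^k,
\]
because $E\|\Delta_0\|^2\le\sigma_+/n$ and $\sigma_+(d_1+2k)/n\le\rho^2$. Lemma
\ref{lem:6} is proved.

\medskip

We can now prove the upper bound in (\ref{t1}). It is trivial for bounded $\lambda$,
so assume that $\lambda$ exceeds a large constant. Put $K=[\sqrt\lambda]$ and
$L=C_2^{-1}\log K\ge c\Lambda$, and note that $2K\le k_n$. Take $b_j$ from Lemma
\ref{lem:5} and $V$ from Lemma \ref{lem:6}. Since $\rho<\kappa$, we have
$|z^3H(z)|\ge L^3/20-C$ for $\Re z\ge\kappa$.

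Apply Lemma \ref{lem:2} in case (b), with $R=\kappa$ and $t=L^3/40$. Outside an
event of probability $Ce^{-cL^6}+Ce^{-cn}$, the spectral radius of $\J$ is at most
$\rho$ and
\[
|z^3h(z)|\ge L^3/40-C>0\qquad(\Re z\ge\kappa).
\]
The system is then stable, which proves (\ref{t1}).

The last assertion of the theorem follows from (\ref{t1}) with $\delta=1/2$ and the
monotonicity of $p_n$, because $\lambda\to\infty$ exactly when
$\log d_n/\log n\to1$. Theorem \ref{thm:1} is proved.

\medskip

{\bf Proof of Theorem \ref{thm:2}.} Put $r=n-1-d$. For the lower bound we use a
cruder consequence of stability, which does not rely on oddness.

\begin{lemma}\label{lem:7}
If $\|\J\|\le2\rho_0$, $g_1\ge-\log^2n$ and the system is stable, then
$|g_1|+|g_2|\le C\log^3n$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:7}.} Let $N=\log n$ and $F(w)=h(4\rho_0/w)$. Then $F$ is
analytic on $|w|\le1$, with $F(0)=1$ and $|F|\le C\sqrt n<e^N$. By Jensen's formula
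it has at most $CN$ zeros $w_j$ in $|w|\le1/2$. Landau's lemma
\cite[\S3.9, Lemma $\alpha$]{Tit} states that, for such a function,
\[
\Big|\frac{F'(w)}{F(w)}-\sum_j\frac1{w-w_j}\Big|\le CN\qquad(|w|\le1/4).
\]
Write $z_j=4\rho_0/w_j=x_j+iy_j$. Cauchy's estimates for the first three Taylor
coefficients give
\[
\sum z_j=O(N),\qquad\sum z_j^2=2ag_1+O(N),\qquad\sum z_j^3=3ag_2+O(N).
\]
By stability $x_j<\kappa$, so the first relation implies $\sum|x_j|\le CN$. The
second gives
\[
0\le\sum y_j^2=\sum x_j^2-2ag_1+O(N).
\]
Hence $|g_1|\le CN^2$ and $\sum y_j^2\le CN^2$. The third now gives
$3ag_2=\sum(x_j^3-3x_jy_j^2)+O(N)=O(N^3)$. Lemma \ref{lem:7} is proved.

\medskip

Let $d\le n-2$. The space of matrices (\ref{A}) meets $V$ in dimension at least
$r\ge1$. Let $W$ be an $r$-dimensional subspace of the intersection, take
$R=\max\{\kappa,4\rho_0\}$, and consider a good pair. By (\ref{der}),
$\partial_\tau g_1=\theta\ge0$ and $\partial_\tau g_2=\gamma(\tau)$. In particular
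$g_1\ge-Ct$ on $[0,\ell]$, so Lemma \ref{lem:7} applies at every point of $S$. By
(\ref{Asize}) and (\ref{gamma}),
\[
\partial_\tau(g_1+g_2)\ge cn^{-1/2}(\sqrt r+\tau)\qquad(0\le\tau\le\ell).
\]
If two points of $S$ are at distance $D$, it follows that
$D\sqrt r+D^2\le C\sqrt n\log^3n$. Hence $|S|\le C_3\sqrt\nu\log^3n$, with $C_3$
independent of $\ell$. Take $\ell=C_3\sqrt\nu\log^3n+1$, which lies between $t$ and
$n^{1/3}$. Lemma \ref{lem:4} gives the lower bound in (\ref{t2}).

For the upper bounds let $0\le r\le n-2$. Take an $r$-dimensional subspace
${\cal F}\subset\mathbb R^n$ orthogonal to $\e$ and $\m$, and put
\[
V=\{\A:\ \A\e\in\mathbb R\e+{\cal F}\}.
\]
Its codimension is $n-1-r=d$. Let $\bw=\Sigma\e/(\e,\Sigma\e)$ and
$\G_1=\G-\G\e\,\bw^T$. Then $\G_1\e=0$, the matrix $\G_1$ is independent of $\G\e$,
and it is of the type considered in Lemma \ref{lem:1}. Since $\G\e$ is an isotropic
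Gaussian vector,
\[
\J=\G_1+\y\bw^T,
\]
where $\y$ is the orthogonal projection of $\G\e$ on $\mathbb R\e+{\cal F}$. The
variable $n|\y|^2/(\e,\Sigma\e)$ has the $\chi^2$ distribution with $r+1$ degrees of
freedom.

Keep $\sigma_*^{1/2}<\rho<\kappa$. Typically $\G_1\in\Omega(B,\rho)$, and then
$\|(z-\G_1)^{-1}\|\le C$ for $|z|\ge\kappa$. The difference $\J'-\G_1$ has rank at
most two. Using $(z-\G_1)^{-1}\e=\e/z$, $(\bw,\e)=1$ and $(\m,\e)=0$, we find
\begin{equation}\label{t2.1}
\frac{\det(z-\J')}{\det(z-\G_1)}
=1-(\bw,(z-\G_1)^{-1}\y)-\frac{a\sqrt n}{z}\,(\m,(z-\G_1)^{-1}\y_{\cal F}),
\end{equation}
where $\y_{\cal F}$ is the projection of $\y$ on ${\cal F}$.

If $r=0$, the last term vanishes. The second term is at most $C|\y|$ in modulus,
which is typically less than $1/2$. This proves that $p_n(n-1)\le e^{-cn}$.

If $r\ge1$, then $n/\nu=\max\{r,\sqrt n\}$, and the $\chi^2$ tail bound gives
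\[
\Prob\{|\y|^2>C/\nu\}\le e^{-n/\nu}\le e^{-\nu}.
\]
We may assume that $\nu$ exceeds a large constant, since otherwise the upper bound
in (\ref{t2}) is trivial. Condition on $\y$ and apply Lemma \ref{lem:2} (ii) with
$\x=\y_{\cal F}/|\y_{\cal F}|$, $R=\kappa$ and $t=c\sqrt\nu$, where $c$ is small.
Outside an event of probability $Ce^{-c\nu}$, each of the last two terms in
(\ref{t2.1}) has modulus at most $1/4$ for all $|z|\ge\kappa$. The system is then
stable. Theorem \ref{thm:2} is proved.

\end{document}
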